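\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\En}{\mathsf{E}_n}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\f}{\varphi}
\newcommand{\fo}{\varphi^{\circ}}
\newcommand{\Go}{G^{\circ}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lem}{Lemma}[section]

\begin{document}

\title{On Estimation of the Innovation Distribution in Autoregression with Outliers: Minimax Rates for Every Intensity below One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}

An AR($p$) sequence with unknown mean, coefficients and innovation distribution function $G$ is observed with independent additive outliers of an arbitrary unknown law. At intensity $\gamma n^{-1/2}$ the outliers bias the empirical distribution function of the residuals by an amount of order $\gamma n^{-1/2}$. We find how much of this error is unavoidable, for all intensities up to any fixed fraction below $1/2$. Suppose that the modulus of the characteristic function of $G$ decreases steadily, at least as fast as $\exp(-|u|^a)$ with $a>1/2$. Then the bias can be removed completely. We construct an estimator that is $n^{1/2}$-consistent in the Kolmogorov distance, uniformly in the law of the outliers, and satisfies a functional central limit theorem with no shift. This covers normal, logistic and Student innovations. Both thresholds $1/2$ are sharp. For slower decay we find the exact minimax rates. In particular, decay $|u|^{-k}$, $k>3/2$, gives the rate $n^{-1/2}(1+\gamma)^{1/(2k+1)}$. Under smoothness assumptions alone $G$ is not identifiable.

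\section{Introduction and statement of the problem}

Tests of fit, prediction intervals and the residual bootstrap in autoregression all rest on an estimate of the distribution function (d.f.) of the innovations. For clean data the natural estimate is the empirical d.f.\ (e.d.f.) of the residuals, whose limit theory goes back to \cite{B82}. Its behaviour under gross errors was described in \cite{BP} for zero mean and in \cite{B20,B21,B23} for unknown mean. Those papers use it to build Pearson type tests of normality. It is therefore natural to ask how accurately the innovation d.f.\ can be recovered from contaminated data by any method.

Let $\{v_t\}$ be the stationary solution of
\begin{equation}\label{ar}
v_t=\beta_1v_{t-1}+\dots+\beta_pv_{t-p}+\nu+\e_t,\qquad t\in\mathbb Z .
\end{equation}
The innovations $\e_t$ are independent and identically distributed (i.i.d.) with zero mean, d.f.\ $G$ and characteristic function (ch.f.) $\f$. The vector $\beta$ lies in a given compact set $\mathcal B$, on which $\beta_p\ne0$ and all characteristic roots are inside the unit circle. The data follow the additive outlier scheme of \cite{MY}:
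\begin{equation}\label{obs}
y_t=v_t+z_t\xi_t,\quad t=1-p,\dots,n,\qquad \Prob(z_t=1)=1-\Prob(z_t=0)=\gamma_n=\frac{\gamma}{\sqrt n}.
\end{equation}
The i.i.d.\ sequences $\{\e_t\},\{z_t\},\{\xi_t\}$ are independent of each other. Nothing is assumed about the law $\Pi$ of $\xi_t$. All of $G,\beta,\nu,\gamma,\Pi$ are unknown. We let $\gamma$ grow with $n$, so that a fixed fraction of outliers is included. Our aim is the best possible rate of estimation of $G$ as a function of $n$ and $\gamma$.

The starting point is the expansion in \cite{B20}, proved in detail in \cite{B21}. Let $G$ be symmetric with bounded second derivative, and let $\gamma$ be bounded. Then the symmetrized e.d.f.'s $\hat S_n$ of the residuals and $S_n$ of the innovations satisfy
\begin{equation}\label{shift}
n^{1/2}[\hat S_n(x)-S_n(x)]=\gamma\Delta_S(x,\Pi)+o_P(1),
\end{equation}
with an explicit function $\Delta_S$. Because of this shift, the resulting procedures are approximately valid only for small $\gamma$. For independent observations such a loss is inevitable, since an outlier can be counted as part of the innovation.

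We show that in autoregression the best possible order of the normalized error is a function $\rho(\gamma)$ that grows much more slowly than $\gamma$ and depends on the decay of $\f$. It is bounded on classes containing the normal, logistic and Student laws. For these laws $G$ is estimable at the rate $n^{-1/2}$ even if $49\%$ of the observations carry outliers. On a class containing the Laplace law, $\rho(\gamma)\asymp(1+\gamma)^{1/5}$. We also locate the boundary between bounded and unbounded $\rho$.

The estimator pairs each residual with a backward prediction of $y_t$ and treats the two as repeated measurements of $\e_t$. Identification from repeated measurements is due to Kotlarski \cite{K}, and similar reductions are used for earnings dynamics \cite{BR}. Estimators for i.i.d.\ pairs were studied in \cite{LV,CK,CGL}. The rates there concern densities, are slower than $n^{-1/2}$, and require moments of the errors. For a d.f., the rate $n^{-1/2}$ is known in mildly ill-posed deconvolution with a \emph{known} error law \cite{DGJ,ST}.

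These results do not apply to \eqref{ar}--\eqref{obs}. The outliers have no moments, so the derivatives in Kotlarski's formula need not exist. A small error in $\beta$ may be multiplied by an arbitrarily large outlier. Lower bounds must account for the whole time series, not only for the pairs. We deal with these difficulties by a derivative-free inversion formula, by ratios from which the outlier law cancels at \emph{every} trial value of $\beta$, and by a reduction to independent blocks.

Section 2 gives the estimators and the results (Theorems 2.1--2.3). The proofs are in Section 3.

\section{Main results}

\subsection{An estimator without the shift}

Let $\omega$ be one of the functions
$$
\omega(u)=\exp(-|u|^a),\quad 0<a<1,\qquad\text{or}\qquad \omega(u)=(1+|u|)^{-k},\quad k>3/2 .
$$
In the second case we put $a=0$. The class $\mathcal G(\omega,A)$ consists of all $G$ with $\E\e_1=0$, $\E\e_1^2\ge1/A$, $\E|\e_1|^3\le A$ and
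\begin{equation}\label{class}
\frac{|\f(u')|}{\omega(u')}\le A\,\frac{|\f(u)|}{\omega(u)},\qquad 0\le u\le u'.
\end{equation}
Thus $|\f|$ decreases steadily and at least as fast as $\omega$. A related monotonicity condition appears in \cite{CK}.

For every $a<1$ and a suitable $A$, the class contains the normal, logistic and centred Gumbel laws, and the Student laws with more than three degrees of freedom. It also contains all scale mixtures of normal laws with variances in a given compact subset of $(0,\infty)$. The Laplace law corresponds to $k=2$, and the centred gamma law to $k$ equal to its shape parameter.

Fix $\delta<1/2$, an upper bound for $\gamma_n$, and put $\Lambda=(1-2\delta)^{-p-1}$. Fix also a sufficiently small $h\in(0,1]$, depending only on $A$ and $\mathcal B$.

A constant can be moved from $\e_t$ to $\nu$, so the location of the innovations is a convention. We estimate
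$$
\Go(x)=G(x+\mu_G),\qquad \mu_G=h^{-1}\arg\f(h),
$$
whose ch.f.\ $\fo$ is real at $h$. \emph{For symmetric $G$, as in \eqref{shift}, we have $\Go=G$.}

For a trial value $b$ of $\beta$ put
$$
r_t=y_t-\sum_{j=1}^pb_jy_{t-j},\qquad w_t=\frac1{b_p}\Big(y_{t+p}-\sum_{j=1}^{p-1}b_jy_{t+p-j}\Big).
$$
If $b=\beta$, then $\e_t$, $r_t-\e_t$ and $w_t-\e_t$ are independent. Hence, whenever the denominators are nonzero,
$$
\frac{\E e^{iur_t+isw_t}}{\E e^{iur_t}\,\E e^{isw_t}}=\frac{\fo(u+s)}{\fo(u)\fo(s)}=:R(u,s).
$$
The outliers and the mean have cancelled. To recover $\fo$ from $R$, define
$$
\ell_\theta(F)=\frac1{2h}\int_0^\theta[F(z,h)-F(z,-h)]\,dz-\frac1{2h}\int_{-h}^hF(\theta,s)\,ds,\qquad 0<\theta\le h .
$$
On $[-2h,2h]$ the function $\fo$ is close to $1$, and
$$
\int_{-h}^h\ln R(\theta,s)\,ds=\int_0^\theta[\ln\fo(z+h)-\ln\fo(z-h)]\,dz-2h\ln\fo(\theta).
$$
Since $\fo(h)=\fo(-h)$, this says that $\ell_\theta(\ln R)=\ln\fo(\theta)$. Write $u>0$ as $u=\theta+n_uh$, with $0<\theta\le h$ and an integer $n_u\geq0$. If $\f(u)\neq0$, then
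\begin{equation}\label{inv}
\fo(u)=\exp\{\ell_\theta(\ln R)+n_u\ell_h(\ln R)\}\prod_{j=1}^{n_u}R(u-jh,h).
\end{equation}

Let $\En$ denote the average over $p<t\le n-p$. Fractions with zero denominator are set to zero. Put
$$
\hat\Psi(u,s)=\En e^{iur_t+isw_t},\qquad \hat f(u)=\hat\Psi(u,0),\qquad
\hat R(u,s)=\frac{\hat\Psi(u,s)}{\hat\Psi(u,0)\hat\Psi(0,s)} .
$$
Define $\tilde\f$ by \eqref{inv} with $\hat R$ in place of $R$, where $\ln\hat R$ is replaced by $0$ if $|\hat R-1|>1/2$. In the spirit of \cite{N}, we discard frequencies at which $\hat f$ is small. Our threshold is
$$
\lambda(u)=\sqrt{(1+u)/n}.
$$
Set $\hat\f(u)=1$ for $0\le u<1/n$. For $u\ge1/n$ set $\hat\f(u)=0$ if $|\hat f(u)|<\lambda(u)$. Otherwise let $\hat\f(u)$ be the point of the disc $\{|z|\le2\Lambda|\hat f(u)|\}$ nearest to $\tilde\f(u)$. Finally,
\begin{equation}\label{gp}
\hat G_{n,b}(x)=\frac12-\frac1\pi\int_0^\infty\Im\big(e^{-iux}\hat\f(u)\big)\frac{du}u .
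\end{equation}

It remains to choose $b$. We use a bounded version of the extended Yule--Walker equations, namely the vector $\hat M(b)$ with components
$$
\hat M_j(b)=\Re\frac{\En e^{ih(r_t+y_{t-p-j})}}{\En e^{ihr_t}\,\En e^{ihy_{t-p-j}}}-1,\qquad j=1,\dots,p .
$$
As in Le Cam's discretization device, $\hat M(b)$ and $\hat G_{n,b}$ are computed only on the grid $n^{-1/2}\mathbb Z^p$. Let $\bar M(b)$ and $\bar G_{n,b}$ be their multilinear interpolations in $b$. Our estimators are
$$
\hat\beta_n\in\arg\min_{b\in\mathcal B}|\bar M(b)|,\qquad \hat G_n=\bar G_{n,\hat\beta_n}.
$$
They do not use $\omega$, $\gamma$ or $\Pi$.

Below, $\|\cdot\|$ is the supremum norm on $\mathbb R$. The word \emph{uniformly} refers to all $G\in\mathcal G(\omega,A)$, $\beta\in\mathcal B$, $\nu\in\mathbb R$, $\gamma_n\le\delta$ and all $\Pi$.

\begin{Th}\label{T1}
Let $a>1/2$.

(i) $\|\hat G_n-\Go\|=O_P(n^{-1/2})$ uniformly.

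(ii) Fix $\Pi$, $\nu$, an interior point $\beta$ of $\mathcal B$, and $G\in\mathcal G(\omega,A)$ such that $\f$ has no zeros. Let $\gamma_n\le\delta$ and $\gamma_n\to\gamma_\infty$. Then $n^{1/2}(\hat G_n-\Go)$ converges weakly in $C_0(\mathbb R)$ to a Gaussian process with zero mean. If $\gamma_\infty=0$, the limit is the same as in the absence of outliers.
\end{Th}

In particular, in the local model of \cite{B20} the limit depends on neither $\gamma$ nor $\Pi$.

\subsection{Minimax rates}

Let $V=V(\gamma)\ge1$ be the root of $(1+\gamma)\,\omega(V)=\omega(1)\sqrt V$. Put
$$
S(T)=\Big(\int_0^T(1+u)^{-2a}du\Big)^{1/2},\qquad \rho(\gamma)=S(V(\gamma)).
$$
Then
$$
\rho(\gamma)\asymp
\begin{cases}
(1+\gamma)^{1/(2k+1)},& a=0,\\
[\ln(2+\gamma)]^{1/(2a)-1},& 0<a<1/2,\\
[\ln\ln(3+\gamma)]^{1/2},& a=1/2,\\
1,& a>1/2 .
\end{cases}
$$

When outliers are rare and $a\le1/2$, high frequencies are better left uncorrected. Given $\omega$ and $\gamma$, let $\hat\mu$ minimize, to within $1/n$, the function
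$$
\mathcal D(\mu)=V^{-1}\int_V^{2V}|\hat f(u)e^{-iu\mu}-\hat\f(u)|\,du .
$$
In \eqref{gp} replace $\hat\f(u)$ by $\hat f(u)e^{-iu\hat\mu}$ for $2V<u\le n$, and then choose $b$ as before. Call the result $\hat G_n^*$.

\begin{Th}\label{T2}
(i) $\hat G_n^*(x)-\Go(x)=O_P(n^{-1/2}\rho(\gamma))$ uniformly, and uniformly in $x$. If $a=0$ or $a>1/2$, the same bound holds for $\|\hat G_n^*-\Go\|$. If $\gamma_n$ is bounded away from zero, both statements also hold for $\hat G_n$.

(ii) Let $A\ge A_0(\omega,p)$, where $A_0$ is large enough. Let $\beta\in\mathcal B$ and $\nu=0$ be known. There is $c>0$ with the following property. For all large $n$ and every $\gamma\le\sqrt n$ there exist a point $x$ and pairs $(G_i,\Pi_i)$, $i=0,1$, with symmetric $G_i\in\mathcal G(\omega,A)$, such that every estimator $T_n$ satisfies
\begin{equation}\label{lower}
\max_{i=0,1}\Prob_{G_i,\Pi_i}\big(|T_n-G_i(x)|\ge c\,n^{-1/2}\rho(\gamma)\big)\ge1/4 .
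\end{equation}
\end{Th}

Thus $n^{-1/2}\rho(\gamma)$ is the minimax rate. For $0<a\le1/2$ we prove this for the error at the least favourable point $x$; the rate in the Kolmogorov distance may be slightly larger there. For a fixed fraction of outliers the single estimator $\hat G_n$ is rate optimal in all the classes at once. For $a=0$ its rate is $n^{-k/(2k+1)}$.

The next theorem shows that the bound on the intensity and the monotonicity in \eqref{class} are both needed.

\begin{Th}\label{T3}
(i) If $a>1/2$ and $\gamma_n\ge1/2$, then Theorem \ref{T2}(ii) holds with $(\ln n)^{1/a}$ in place of $\rho(\gamma)$.

(ii) Suppose that the numbers $k_0-\sum_{j=1}^pk_j\beta_j$, $k_j\in\{0,\pm1\}$, are all distinct, as they are for almost every $\beta$. Then for every intensity $\gamma_n\in(0,1]$ there are two pairs $(G_i,\Pi_i)$ that generate the same law of $\{y_t\}$ and satisfy $\|G_0-G_1\|\ge c\gamma_n$. The $G_i$ are symmetric, their third absolute moments are at most $C$, and their ch.f.'s vanish outside $[-C,C]$. The constants $c,C>0$ depend only on $\beta$.
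\end{Th}

The laws in part (ii) have bounded derivatives of every order and satisfy the assumptions behind \eqref{shift}. Under those assumptions alone, no estimator can improve the order $\gamma n^{-1/2}$ of the bias of $\hat S_n$.

Theorems \ref{T1}--\ref{T3} imply

\begin{Cor}
Let $A\ge A_0$, and let the fraction of outliers be fixed and positive. A uniformly $n^{1/2}$-consistent estimator of $\Go$ on $\mathcal G(\omega,A)$, in the Kolmogorov distance, exists if and only if this fraction is less than $1/2$ and $a>1/2$.
\end{Cor}

\section{Proofs}

\subsection{Preliminary bounds}

Throughout, $n$ is large and $\|\cdot\|_m$ is the norm of $L^m(\Prob)$. Constants $C,c>0$ do not depend on $n,G,\gamma,\Pi$, and in the upper bounds they do not depend on $\beta$. The constructions of Section 2 are invariant under shifts of the data, so we take $\nu=0$. Put $\eta_t=z_t\xi_t$ and $\mathcal F_t=\sigma(\e_s,\eta_s,\ s\le t)$. For $u\ge0$ we have
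\begin{equation}\label{om}
\begin{gathered}
|\f(u)|\le A\omega(u)\le C\omega(u+1),\\
\int_0^u\frac{\omega(u)}{\omega(z)}\,dz+\int_u^\infty\frac{\omega(z)}{\omega(u)}\,dz\le C(1+u)^{1-a}.
\end{gathered}
\end{equation}
Let $q=1-\gamma_n+\gamma_n\hat\Pi$ be the ch.f.\ of $\eta_t$. By the geometric series, $1/q$ is the Fourier transform of a signed measure of total variation at most $(1-2\delta)^{-1}$.

\begin{Lem}\label{L1}
Let $F_t$ be a fixed function of $(v_{t+j},\eta_{t+j})_{-2p\le j\le p}$, bounded by $1$ and $1$-Lipschitz in the variables $v$. Then for $m\ge2$
$$
\|(\En-\E)F_t\|_m\le C_mn^{-1/2},\qquad \|(\En-\E)F_t\|_2\le Cn^{-1/2}\|F_0\|_2^{1/2}.
$$
For a fixed model, finitely many variables $n^{1/2}(\En-\E)F_t$ have a centred Gaussian joint limit. Here $\{\eta_t\}$ may be any i.i.d.\ sequence of vectors independent of $\{\e_t\}$.
\end{Lem}

\begin{proof}
We use the standard projection and coupling argument \cite{W}. Put $\mathcal P_s=\E(\cdot|\mathcal F_s)-\E(\cdot|\mathcal F_{s-1})$. Then $F_t-\E F_t=\sum_{l\ge-p}\mathcal P_{t-l}F_t$, and for fixed $l$ the terms are martingale differences in $t$. Burkholder's inequality gives
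$$
\|(\En-\E)F_t\|_m\le C_mn^{-1/2}\sum_l\|\mathcal P_{-l}F_0\|_m .
$$
Replacing $\e_{-l}$ by an independent copy shows that $\|\mathcal P_{-l}F_0\|_2\le Ce^{-cl}$. Also $|\mathcal P_{-l}F_0|\le2$ and $\|\mathcal P_{-l}F_0\|_2\le\|F_0\|_2$. Both bounds follow by interpolation. The convergence of $\sum_l\|\mathcal P_{-l}F_0\|_2$ is Hannan's sufficient condition for the central limit theorem \cite{H}.
\end{proof}

\begin{Lem}\label{L2}
$\hat\beta_n-\beta=O_P(n^{-1/2})$ uniformly.
\end{Lem}

\begin{proof}
Let $b$ range over a fixed ball containing a neighbourhood of $\mathcal B$. Let $M(b)$ be $\hat M(b)$ with $\E$ in place of $\En$. Put $X=\sum_l(\beta_l-b_l)v_{t-l}$ and $Z=v_{t-p-j}$. The elements $r_t-X$, $\eta_{t-p-j}$ and $(X,Z)$ are independent. By Taylor's formula and the bound on third moments,
$$
M_j(b)=\Re\frac{\E e^{ih(X+Z)}-\E e^{ihX}\E e^{ihZ}}{\E e^{ihX}\,\E e^{ihZ}}=-h^2\E XZ+O(h^3|b-\beta|).
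$$
The matrix $(\E v_{t-l}v_{t-p-j})_{l,j=1}^p$ equals the $p$-th power of the companion matrix of \eqref{ar} times the covariance matrix of $(v_p,\dots,v_1)$. Since $\beta_p\ne0$, its inverse is uniformly bounded. So for small $h$ we have $|M(b)|\ge2c_1|b-\beta|$ with $c_1>0$. The function $M$ has a bounded continuous derivative, and it follows that $\dot M=M'(\beta)$ is invertible.

The expectations in the denominators of $M$ are bounded away from zero. By Lemma \ref{L1}, $\Prob(|\hat M(b)-M(b)|>x)\le C(\sqrt n\,x)^{-p-1}$ for bounded $x$. Let $\Gamma\ge1$ and sum over the grid. With probability at least $1-C/\Gamma$, all grid points in the ball satisfy
$$
|\hat M(b)-M(b)|\le\Gamma n^{-1/2}+c_1|b-\beta| .
$$
On this event $\bar M$ satisfies the same bound on all of $\mathcal B$, with $\Gamma+C$ in place of $\Gamma$. Now $|\bar M(\hat\beta_n)|\le|\bar M(\beta)|$ yields $c_1|\hat\beta_n-\beta|\le2(\Gamma+C)n^{-1/2}$.
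\end{proof}

A ball of radius $\Gamma n^{-1/2}$ contains a bounded number of grid points. By Lemma \ref{L2}, it therefore suffices to prove the upper bounds for a \emph{nonrandom} $b$ with $|b-\beta|\le\Gamma n^{-1/2}$. Fix such a $b$; constants may now depend on $\Gamma$. Then
$$
r_t=\e_t+X_t+N_t,\qquad w_t=(1+\vartheta)\e_t+Z_t+N_t' .
$$
Here $N_t=\eta_t-\sum_jb_j\eta_{t-j}$, and $N_t'$ is a linear form in $\e_{t+j},\eta_{t+j}$, $1\le j\le p$. The variables $X_t,Z_t$ are linear forms in $v_{t-1},\dots,v_{t-p}$. All coefficients are smooth in $b$. The number $\vartheta$ and the coefficients of $X_t$ vanish at $b=\beta$, so they are $O(n^{-1/2})$. The four elements $\e_t$, $(X_t,Z_t)$, $N_t$, $N_t'$ are independent.

Put $\kappa(u)=\E e^{iuN_t}$ and $\chi(s)=\E e^{isN'_t}\E e^{isZ_t}$. Then $|\kappa|\ge1/\Lambda$, and $|\chi(s)|\ge c$ for $|s|\le h$. Define
\begin{align*}
\Psi(u,s)&=\E\hat\Psi(u,s)=\f(u+s+\vartheta s)\,\kappa(u)\,\E e^{isN_t'}\,\E e^{iuX_t+isZ_t},\\
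\Psi^0(u,s)&=\f(u+s)\kappa(u)\chi(s),\qquad D=\hat\Psi-\Psi^0 .
\end{align*}
Note that $\Psi^0(u,s)/[\Psi^0(u,0)\Psi^0(0,s)]=R(u,s)$ exactly.

\begin{Lem}\label{L3}
Let $|s|\le h$.

(a) For all real $\theta$ and finite complex sequences $K_j$,
$$\Big\|\sum_jK_jD(\theta+jh,s)\Big\|_2\le Cn^{-1/2}\Big(\sum_j|K_j|^2\Big)^{1/2}.$$

(b) If $K$ has compact support, then $\|\int K(u)D(u,s)\,du\|_2\le Cn^{-1/2}(\int|K|^2)^{1/2}$.

(c) If $|K|\le1$ and $K$ vanishes outside an interval of length $J\in[h,n]$, then for $m\ge2$
$$
\E\sup_x\Big|\int e^{-iux}K(u)D(u,s)\,du\Big|\le C_mn^{-1/2}J^{1/2+1/m}.
$$
\end{Lem}

\begin{proof}
Put $\zeta_t(u)=e^{iur_t+isw_t}-\E(e^{iur_t+isw_t}|\mathcal F_{t-p-1})$, $D_1(u)=\En\zeta_t(u)$ and $D_2=D-D_1$.

The conditional expectation is a constant of modulus at most $|\f(u+s+\vartheta s)|$, multiplied by the imaginary exponential of a linear form in $v_{t-p-1},\dots,v_{t-2p}$. The coefficients of this form are $O(1+|u|)$. By Lemma \ref{L1}, the average of the conditional expectations differs from $\Psi$ by at most $Cn^{-1/2}(1+|u|)\omega(u)$ in $L^2$. Since $|\f''|\le C$, Landau's inequality on unit intervals gives $|\f'|\le C\omega^{1/2}$. Hence $|\Psi-\Psi^0|\le Cn^{-1/2}(\omega^{1/2}+|u|\omega)$. As $k>3/2$, for some $\iota>0$ we obtain
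$$
\|D_2(u)\|_2\le Cn^{-1/2}(1+|u|)^{-1/2-\iota}.
$$
All three claims for $D_2$ follow from the Cauchy--Schwarz inequality.

Along each residue class of $t$ modulo $2p+1$, the $\zeta_t$ are martingale differences. Put $u_j=\theta+jh$ and integrate first over $\e_t$. This gives
$$
\E\Big(\Big|\sum_jK_j\zeta_t(u_j)\Big|^2\Big|\mathcal F_{t-p-1}\Big)\le\sum_{j,l}|K_jK_l|\,|\f(u_j-u_l)|\le C\sum_j|K_j|^2,
$$
which proves (a). Integration over $\theta\in[0,h]$ gives (b).

For (c), put $Y_t(x)=\int e^{-iux}K(u)\zeta_t(u)\,du$. Then $|Y_t|\le2J$, and the conditional variance of $Y_t(x)$ is at most $CJ$ by the same computation. Plancherel's theorem gives $\int|Y_t(x)|^2dx\le CJ$. Rosenthal's inequality for martingale differences \cite[Theorem 2.12]{HH} bounds the $m$-th moment of a sum by a constant times the $(m/2)$-th moment of the sum of conditional variances plus the sum of the $m$-th moments. Applied to each residue class, it yields
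$$
\E|\En Y_t(x)|^m\le C_mn^{-m}\big[(nJ)^{m/2-1}+J^{m-2}\big]\,n\,\E|Y_0(x)|^2 .
$$
Since $J\le n$, we get $\E\int|\En Y_t(x)|^mdx\le C_m(J/n)^{m/2}$. If the spectrum of a function $Y$ lies in an interval of length $J$, Nikolskii's inequality gives $\|Y\|^m\le C_mJ\int|Y|^m$. This proves (c).
\end{proof}

\subsection{Stochastic expansion of the estimator}

Let $U$ be the first positive point at which $|\f(U)|=\lambda(U)$. Then $2h\le U\le n$. Put $d=D/\Psi^0$. For a function $F$ of two variables write $F^*(u,s)=F(u,s)-F(u,0)-F(0,s)$. For $u=\theta+n_uh\le U$ define
$$
L(u)=\ell_\theta(d^*)+n_u\ell_h(d^*)+\sum_{j=1}^{n_u}d^*(u-jh,h),
$$
and set $L(u)=0$ for $u>U$. Define the remainder $\Upsilon$ by
$$
\hat\f(u)-\fo(u)=\fo(u)L(u)+\Upsilon(u),\qquad u\ge1/n .
$$

\begin{Lem}\label{L4}
For $u\ge1/n$ we have $\E|\fo(u)L(u)|+\E|\Upsilon(u)|\le C\lambda(u)$. If $1\le T'\le\infty$ and $T=\min(U,T')$, then
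$$
\E\int_{1/n}^{T'}|\Upsilon(u)|\frac{du}u\le Cn^{-1}\ln n+Cn^{-1/2}T^{1/2-a}.
$$
\end{Lem}

\begin{proof}
Let $u\le U$. By Lemma \ref{L3}(a),
\begin{equation}\label{L0}
L(u)=L_0(u)+\sum_{j=1}^{n_u}[d(u-jh,h)-d(u-jh,0)],\quad \|L_0(u)\|_2\le C(1+u)n^{-1/2}.
\end{equation}
By \eqref{class}, $|\Psi^0|\ge c|\f(u)|$ at every argument occurring in $L(u)$. Also $\sqrt{1+u}\,|\f(u)|\le C$. So Lemma \ref{L3}(a) gives $\|L(u)\|_2\le C\lambda(u)/|\f(u)|$.

Put $\bar d(u,s)=|d(u,s)|^2+|d(u,0)|^2+|d(0,s)|^2$. Let $\bar L(u)$ be obtained from $L(u)$ by replacing $d^*$ with $\bar d$, and the signed measures $\ell_\theta,\ell_h$ with their variations. Its total weight is at most $C(1+u)$. Hence
$$
Q:=\bar L(u)+|L(u)|^2+|d(u,0)|^2+\frac{\lambda(u)^2}{|\f(u)|^2}
\quad\text{satisfies}\quad \E Q\le C\frac{\lambda(u)^2}{|\f(u)|^2}.
$$

Wherever $\bar d$ is small, $\hat R/R=\exp(d^*+O(\bar d))$. On $[-h,h]^2$ the truncated logarithm is bounded, so there $|\ln\hat R-\ln R-d^*|\le C\bar d$ holds for all values of $\bar d$. Suppose $Q\le c_0$ with $c_0$ small. Then $\tilde\f(u)=\fo(u)\exp(L(u)+O(Q))$ and $|\hat f(u)|\ge(1-\sqrt{c_0})|\f(u)|/\Lambda$. Neither the threshold nor the projection acts, and $|\Upsilon|\le C|\f|Q$. If $Q>c_0$, the projection gives
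$$
|\Upsilon|\le C|\f|\,(1+|d(u,0)|+|L|)\le C|\f|Q .
$$
Therefore
\begin{equation}\label{r1}
\E|\Upsilon(u)|\le C\lambda(u)^2/|\f(u)|,\qquad u\le U .
\end{equation}

Now let $u>U$. We have $|\hat f(u)|\le|\f(u)|+|D(u,0)|$. Considering which of the two terms is larger, we find $|\hat\f|\le C|\f|+C|D(u,0)|^2/\lambda$. Thus
\begin{equation}\label{r2}
\E|\Upsilon(u)|\le C\lambda(U)\frac{\omega(u)}{\omega(U)}+\frac C{n\lambda(u)},\qquad u>U .
\end{equation}
The first claim follows.

For the second claim, integrate \eqref{r1} and \eqref{r2} using \eqref{class} and \eqref{om}. The interval $[1/n,h]$ contributes $Cn^{-1}\ln n$. The interval $[h,T]$ contributes at most $CT^{1-a}/(n|\f(T)|)\le Cn^{-1/2}T^{1/2-a}$. If $U<T'$, the rest contributes at most $Cn^{-1/2}(U^{1/2-a}+U^{-1/2})$.
\end{proof}

It remains to bound the linear term
$$
I(x;u_1,u_2)=\int_{u_1}^{u_2}\Im\big(e^{-iux}\fo(u)L(u)\big)\frac{du}u .
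$$
We begin with the low frequencies, where very large outliers matter.

\begin{Lem}\label{L5}
For $1/n\le u_0\le h$ we have $\E\|I(\cdot\,;1/n,u_0)\|\le Cn^{-1/2}$. If $\Pi$ is fixed, $C$ can be replaced by a quantity that tends to zero as $u_0\to0$, uniformly in $n$.
\end{Lem}

\begin{proof}
Here $L(u)=\ell_u(d^*)$. The first integral in $\ell_u$ has $L^2$ norm at most $Cun^{-1/2}$, so it contributes at most $Cu_0n^{-1/2}$. Since $d^*(-u,-s)=\overline{d^*(u,s)}$, the second contributes at most $C\sup_{|s|\le h}\E[\fo d^*(\cdot,s)]$, where
$$
[F]=\sup_x\Big|\int_{1/n\le|u|\le u_0}e^{-iux}F(u)\frac{du}u\Big| .
$$
The sine integral is bounded, so $[1]\le C$. Hence, for a complex measure $\mu$ with Fourier transform $\hat\mu$,
\begin{equation}\label{mult}
[\hat\mu F]\le|\mu|(\mathbb R)\,[F],\qquad [\hat\mu-\hat\mu(0)]\le C\int\min(1,u_0|z|)\,|\mu|(dz).
\end{equation}

Write $d=W/\Psi^0+B$, where $W=\hat\Psi-\Psi$ and
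\begin{equation}\label{bias}
B(u,s)=\frac{\f(u+s+\vartheta s)\,\E e^{iuX_t+isZ_t}}{\f(u+s)\,\E e^{isZ_t}}-1 .
\end{equation}
On $[-h,h]^2$ we have $|\partial_uB|\le Cn^{-1/2}$ and $B^*(0,s)=0$. Therefore $[\fo B^*]\le Cu_0n^{-1/2}$.

Put $\Xi_s(u)=\fo(u)/\Psi^0(u,s)$ and $W_s(u)=W(u,s)-W(0,s)$. The remaining part of $\fo d^*$ equals
$$
\Xi_s(u)W_s(u)-\Xi_0(u)W_0(u)+\big(\Xi_s(u)-\fo(u)\Xi_s(0)\big)W(0,s).
$$
On $[-h,h]$ the function $\Xi_s$ agrees with the Fourier transform of a measure of total variation at most $C$. Indeed, $1/\kappa$ is such a transform. The factor $\fo(u)/\f(u+s)$ extends to a compactly supported Lipschitz function, which is the transform of some $g$ with $\int(1+z^2)|g(z)|^2dz\le C$. For fixed $\Pi$ the variations of all these measures form a tight family.

In view of \eqref{mult}, it suffices to prove that for $Y\ge1$
\begin{equation}\label{Ws}
\E[W_s]\le Cn^{-1/2}\big((Yu_0)^{1/2}+p_Y^{1/4}\big),\qquad p_Y=\Prob(|N_t|>Y).
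\end{equation}
The choice $Y=u_0^{-1/2}$ then gives both claims.

Split $W_s(u)=(\En-\E)(e^{iur_t}-1)e^{isw_t}$ into $W'+W''$ by inserting the indicators of $|N_t|\le Y$ and $|N_t|>Y$. By Lemma \ref{L1},
$$
\|W'(u)\|_2\le C(Y|u|/n)^{1/2},\qquad \|W''(u)\|_2\le Cn^{-1/2}p_Y^{1/4}.
$$
The first bound gives the first term of \eqref{Ws}. In $[W'']$ replace the cutoffs $\mathbf 1\{|u|\le u'\}$, $u'\in\{1/n,u_0\}$, by $(1-|u|/u')_+$. By the second bound, this costs at most $Cn^{-1/2}p_Y^{1/4}$. We are left with
\begin{equation}\label{fejer}
\sup_x\big|(\En-\E)\big(H(r_t-x)-H(-x)\big)e^{isw_t}\mathbf 1\{|N_t|>Y\}\big|,
\end{equation}
where $H(z)=\int_0^{u'}(1-u/u')u^{-1}\sin(uz)\,du$. This function is nondecreasing and bounded by $\pi/2$. Up to a constant, it is a mixture of indicators of half-lines with total mass $\pi$.

Condition on all the innovations. The summands in \eqref{fejer} are then independent along residue classes modulo $2p+1$. Centre them conditionally, symmetrize, order the $r_t$ and apply Doob's maximal inequality. This bounds the expected supremum of the conditionally centred average by $C(p_Y/n)^{1/2}$.

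The conditional means contribute a mixture over the values of the outliers, with total mass $p_Y$. Let $r^0_t,w^0_t$ be computed without outliers. Every term of the mixture is at most
$$
\sup_x\big|(\En-\E)\big(H(r^0_t-x)-H(-x)\big)e^{isw^0_t}\big|+\pi\big|(\En-\E)e^{isw_t^0}\big| .
$$
By the Fourier form of $H$ and the bound for $W'$ in the model without outliers, this has expectation at most $Cn^{-1/2}$. This proves \eqref{Ws}.
\end{proof}

\begin{Lem}\label{L6}
Let $h\le T\le U$. Then $\sup_x\E|I(x;h,T)|\le Cn^{-1/2}S(T)$. If $a=0$, the same bound holds for $\E\|I(\cdot\,;h,T)\|$. If $a>1/2$, there is $\iota>0$ such that
$$
\E\|I(\cdot\,;J,T)\|\le Cn^{-1/2}J^{-\iota},\qquad h\le J\le T .
$$
\end{Lem}

\begin{proof}
For $a=0$, Lemma \ref{L4} gives the bound $C\int_h^T\lambda(u)u^{-1}du\le C(T/n)^{1/2}$.

In general we use \eqref{L0}. On $[J,T]$ the term $L_0$ contributes at most $Cn^{-1/2}\int_J^\infty\omega$. The other terms have the form
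$$
\sum_{j\ge1}\int e^{-iux}K_j(u)D(u-jh,s)\,du,\qquad
|K_j(u)|\le\frac{C\omega(u)}{u\,\omega(u-jh)}\mathbf 1\{jh<u\le T\},
$$
with $s\in\{0,h\}$. Substitute $z=u-jh$ and sum over $j$. We obtain $\int_0^TK(z)D(z,s)\,dz$, where $|K(z)|\le C(1+z)^{-a}$ by \eqref{om}. Lemma \ref{L3}(b) proves the first claim.

Let $a>1/2$. For $u\in[J,2J]$, concavity of $u^a$ gives
$$
|K_j(u)|\le CJ^{-1}\exp\{-ajh(2J)^{a-1}\}.
$$
The sum of these bounds over $j$ is at most $CJ^{-a}$. Apply Lemma \ref{L3}(c) for each $j$. The block $[J,2J]$ contributes at most $C_mn^{-1/2}J^{1/2+1/m-a}$ to the expected supremum. Choose $m$ with $1/m<a-1/2$ and sum over dyadic blocks.
\end{proof}

\subsection{Upper bounds and weak convergence}

\begin{proof}[Proof of Theorems \ref{T1}(i) and \ref{T2}(i)]
Formula \eqref{gp} with $\fo$ in place of $\hat\f$ gives $\Go$. Hence
\begin{equation}\label{exp}
\big\|\hat G_{n,b}-\Go+\pi^{-1}I(\cdot\,;1/n,U)\big\|\le \frac Cn+\int_{1/n}^\infty|\Upsilon(u)|\frac{du}u .
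\end{equation}
Note that $T^{1/2-a}\le CS(T)$ for $T\ge h$. By Lemmas \ref{L4}--\ref{L6}, the expected error of $\hat G_{n,b}$ is at most $Cn^{-1/2}S(U)$. This holds at every point, and in the supremum norm if $a=0$ or $a>1/2$. For $a>1/2$ the function $S$ is bounded, which proves Theorem \ref{T1}(i).

If $U\ge V$, then $\sqrt U\le A\sqrt n\,\omega(V)\le A\sqrt V/\gamma_n$. So $S(U)\le C\rho(\gamma)$ when $\gamma_n$ is bounded away from zero. This proves the claims about $\hat G_n$.

Consider $\hat G_n^*$. By the same lemmas, the frequencies $u\le2V$ contribute at most $Cn^{-1/2}S(V)$. Those above $n$ contribute $O(1/n)$. For $2V<u\le n$ write
\begin{equation}\label{three}
\hat fe^{-iu\hat\mu}-\fo=D(u,0)e^{-iu\hat\mu}+\fo(\kappa-1)+\fo\kappa\,\big(e^{iu(\mu_G-\hat\mu)}-1\big).
\end{equation}
The factor $e^{-iu\hat\mu}$ only shifts $x$. So the first term contributes $Cn^{-1/2}$, by Lemma \ref{L3}(c) on dyadic blocks. We have $|\kappa-1|\le C\gamma_n$ and $\gamma_n\omega(V)\le(V/n)^{1/2}$. By \eqref{om}, the second term contributes at most $Cn^{-1/2}V^{1/2-a}$.

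These bounds and Lemma \ref{L4} also give $\E\mathcal D(\mu_G)\le C(V/n)^{1/2}$. By the choice of $\hat\mu$,
$$
V^{-1}\int_V^{2V}|\hat f(u)|\,\big|e^{iu(\mu_G-\hat\mu)}-1\big|\,du\le2\mathcal D(\mu_G)+1/n .
$$
On this interval $|\hat f|\ge c|\f(2V)|-|D(u,0)|$. Moreover, $V^{-1}\int_V^{2V}|e^{iuz}-1|\,du\ge c\min(1,V|z|)$. It follows that
$$
|\f(2V)|\;\E\min(1,V|\hat\mu-\mu_G|)\le C(V/n)^{1/2}.
$$
For $u\ge V$ we have $|e^{iuz}-1|\le2(u/V)\min(1,V|z|)$. By \eqref{class} and \eqref{om}, the third term of \eqref{three} therefore also contributes at most $Cn^{-1/2}V^{1/2-a}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Since $\f$ has no zeros, $U\to\infty$. The right side of \eqref{exp} is therefore $o_P(n^{-1/2})$. By Lemmas \ref{L5} and \ref{L6}, we may restrict $I$ to a fixed band $[u_0,J]$. The normalized error of this restriction vanishes in probability as $n\to\infty$ and then $u_0\to0$, $J\to\infty$.

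Generate the indicators $z_t$ for all intensities from one sequence of uniform variables. Let $W_n^\infty$ denote $n^{1/2}(\hat\Psi-\Psi)$ computed with $b=\beta$ and intensity $\gamma_\infty$. Take a nonrandom sequence $b=\beta+n^{-1/2}k_n$ with bounded $k_n$. By the second bound of Lemma \ref{L1} and dominated convergence,
$$
\big\|n^{1/2}(\hat\Psi-\Psi)(u,s)-W_n^\infty(u,s)\big\|_2\to0 ,
$$
boundedly on compact sets of $(u,s)$. The function $1/\Psi^0$ also converges boundedly there. The bias \eqref{bias} does not involve the outliers, is continuously differentiable in $b$, and vanishes at $b=\beta$. Consequently,
\begin{align*}
n^{1/2}I(\cdot\,;u_0,J)&=\mathcal I(W_n^\infty)+k_n^T\dot I+o_P(1),\\
n^{1/2}\hat M(b)&=M_n^\infty+\dot Mk_n+o_P(1).
\end{align*}
The second line is obtained in the same way. Here $\mathcal I$ is a fixed linear integral map into $C_0(\mathbb R)$, and $\dot I\in C_0(\mathbb R)^p$. The vector $M_n^\infty$ consists of centred normalized sums as in Lemma \ref{L1}, computed with $b=\beta$ and intensity $\gamma_\infty$.

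These expansions hold simultaneously at the boundedly many grid points in any ball of radius $\Gamma n^{-1/2}$ about $\beta$. Interpolation reproduces affine functions, so they hold for the interpolated statistics uniformly on such balls. Since $\beta$ is an interior point, Lemma \ref{L2} gives $n^{1/2}(\hat\beta_n-\beta)=-\dot M^{-1}M_n^\infty+o_P(1)$. Thus $n^{1/2}(\hat G_n-\Go)$ is approximated by
$$
-\pi^{-1}\big(\mathcal I(W_n^\infty)-(\dot M^{-1}M_n^\infty)^T\dot I\big).
$$

By Lemma \ref{L1}, $W_n^\infty(u,s)$ is $L^2$-continuous in $(u,s)$, uniformly in $n$. We may therefore replace it by a step function with an arbitrarily small error. The result is a finite combination of fixed elements of $C_0(\mathbb R)$, and its coefficients have a centred Gaussian limit. Hence the laws of $n^{1/2}(\hat G_n-\Go)$ form a Cauchy sequence in the Prokhorov metric. Its limit is a weak limit of centred Gaussian laws, so it is centred Gaussian. If $\gamma_\infty=0$, the approximating sums contain no outliers.
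\end{proof}

\subsection{Lower bounds}

Let $\f_*$ be the mean of two ch.f.'s. The first is $(1+|u|+u^2/3)e^{-|u|}$, whose density is proportional to $(1+x^2)^{-3}$. The second is $(1+u^2)^{-k/2}$ if $a=0$, and $\exp\{1-(1+u^2)^{a/2}\}$ if $a>0$; both are ch.f.'s of normal scale mixtures. Then $\f_*\asymp\omega$, and the first three derivatives of $\f_*$ are $O(\omega)$.

Let $e_t$ be i.i.d.\ with ch.f.\ $\f_*$. For $i=0,1$ let $\bm X_t^i=(X^i_{t,0},\dots,X^i_{t,p})$ be i.i.d.\ vectors independent of $\{e_t\}$, with $\E|\bm X^i_t|\le C$ and $\Prob(\bm X_t^0=0)\ge c$. Let $P_i$ be the law of $(y_{1-p},\dots,y_n)$ for the stationary solution of
\begin{equation}\label{block}
y_t-\sum_{j=1}^p\beta_jy_{t-j}=e_t+\sum_{j=0}^pX^i_{t-j,j}.
\end{equation}
Let $H_i$ be the ch.f.\ of $(e_0,\dots,e_p)+\bm X_0^i$, and put
$$
\mathcal N=\sum_{\bm m\in\{0,1,2,3\}^{p+1}}\int_{\mathbb R^{p+1}}|\partial^{\bm m}(H_1-H_0)|^2 .
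$$

\begin{Lem}\label{L7}
There is $c_2>0$ such that, for large $n$, the inequality $\mathcal N\le c_2/n$ implies that the total variation distance between $P_0$ and $P_1$ is at most $1/2$.
\end{Lem}

\begin{proof}
The density corresponding to $H_0$ is at least $c\prod_j(1+x_j^2)^{-3}$. By Plancherel's theorem, the chi-square divergence between the two block laws is at most $C\mathcal N$.

Replace $\bm X_t^0$ by $\bm X_t^1$ for $-n<t\le n$, one residue class modulo $p+1$ at a time. Within a class the vectors $(e_t,\dots,e_{t+p})+\bm X_t$ are independent. The data are a fixed function of these vectors and of other variables, which are independent of them and keep their law. So each of the $p+1$ steps costs at most $((1+C\mathcal N)^{2n}-1)^{1/2}$ in total variation.

Finally replace the vectors with $t\le-n$. This shifts $(y_{1-p},\dots,y_0)$ by a vector of mean length $O(e^{-cn})$ and does not affect the right side of \eqref{block} for $t\ge1$. Given all other variables, $(y_{1-p},\dots,y_0)$ is a translate of a fixed invertible linear image of $(e_{1-p},\dots,e_0)$. Translation is continuous in $L^1$, so this step costs $o(1)$.
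\end{proof}

By Le Cam's two-point argument, when Lemma \ref{L7} applies every estimator errs by at least $|G_0(x)-G_1(x)|/2$ with probability at least $1/4$ under one of the two models.

All our alternatives use the following device. Let $\psi$ be real, even, smooth and compactly supported, with $\psi(0)=0$. It is the Fourier transform of a real even function $\sigma$ with $\int\sigma=0$. Let $q_0$ and $q_1$ be the ch.f.'s of the compound Poisson laws with L\'evy densities $\sigma_-$ and $\sigma_+$. These laws are symmetric, each has mass at least $1-\frac12\int|\sigma|$ at zero, and
$$
q_1=q_0e^{\psi},\qquad \exp\Big(-\int|\sigma|\Big)\le q_i\le1 .
$$
We shall always have $\int(1+|x|)^{3p+3}|\sigma|\le1$. Then the derivatives of $\psi,q_0,q_1$ up to order $3p+3$ are bounded. Also, $\f_*$ multiplied by at most $p+1$ factors $q_i(\alpha u)$, $|\alpha|\le1$, is the ch.f.\ of a law in $\mathcal G(\omega,A_0)$.

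Below, $c_0$ is a sufficiently small constant, and $\phi\ge0$ is a nonzero smooth function supported in $[1/2,1]$. Integration by parts shows that, for smooth compactly supported $g$,
\begin{equation}\label{dual}
\Big|\int(\f_0-\f_1)g\Big|\le\|G_0-G_1\|\int|\hat g'(x)|\,dx .
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}(i), and of Theorem \ref{T2}(ii) for bounded $\rho(\gamma)$]
Take $\psi(u)=\tau\phi(|u|-T)$ with $T\ge1$ and small $\tau>0$. The innovations have ch.f.\ $\f_i=\f_*q_i$. The outliers $\eta_t$ have the same ch.f.\ $q$ in both models. This is \eqref{block} with
$$
\bm X_t^i=\eta_t(1,-\beta_1,\dots,-\beta_p)+(\eta_t',0,\dots,0),
$$
where $\eta_t'$ has ch.f.\ $q_i$. Thus
$$
H_1-H_0=q\Big(u_0-\sum_{j=1}^p\beta_ju_j\Big)\,q_0(u_0)\big(e^{\psi(u_0)}-1\big)\prod_{j=0}^p\f_*(u_j).
$$
By \eqref{dual} with $g=\phi(\cdot-T)$, we have $\|G_0-G_1\|\ge c\tau\omega(T)/T$.

First take $q=1$, $T=1$ and $\tau=c_0n^{-1/2}$. Then $\mathcal N\le Cc_0^2/n$, and we get the lower bound $cn^{-1/2}$ for every $\gamma$.

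If $\gamma_n\ge1/2$, we may take $q(u)=(1+\cos(\pi u/T))/2$. At the points $\pm T+z$ this function and its derivatives are $O(T^{-2}(1+z^2))$. For $a>0$ it follows that $\mathcal N\le C\tau^2\omega(T)^2T^{-4}$. Choose $T=(\frac14\ln n)^{1/a}$ and $\tau=c_0T^2n^{-1/4}$. Then $\mathcal N\le Cc_0^2/n$ and $\|G_0-G_1\|\ge cTn^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii) in the remaining case]
We may assume that $a\le1/2$ and that $\gamma$ and $V$ exceed a large constant. The idea is to exchange a component of the outliers for independent components of the innovations.

\emph{The two models.} Put $(\alpha_0,\dots,\alpha_p)=(1,-\beta_1,\dots,-\beta_p)/\max(1,|\beta_1|,\dots,|\beta_p|)$. In model $i$, let $\eta'_t$ have ch.f.\ $q_i$ and let $\eta''_{t,j}$ have ch.f.\ $q_{1-i}$, all independent. The outliers are $\alpha_0\eta_t'$, and the innovations are $e_t+\sum_j\alpha_j\eta''_{t-j,j}$. This is \eqref{block} with $X^i_{t,j}=\alpha_j(\eta'_t+\eta''_{t,j})$. Therefore
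\begin{equation}\label{swap}
\begin{gathered}
\f_0(u)=\f_1(u)\exp\sum_j\psi(\alpha_ju),\qquad H_1=H_0e^{\Theta},\\
\Theta=\psi\Big(\sum_j\alpha_ju_j\Big)-\sum_j\psi(\alpha_ju_j).
\end{gathered}
\end{equation}
The outliers have the form required in \eqref{obs} as soon as $\int|\sigma|\le\gamma_n$.

Write $S=S(V)$, $\tau=c_0/(S\sqrt n)$ and $x_0=V^{-1/2}$. For $u\ge0$ define
$$
\psi(u)=
\begin{cases}
\tau V^{1-2a}\phi(u/V)/\omega(u),& a<1/2,\\
\tau\,\phi_1(u)\big(1-\phi_1(2u/V)\big)\sin(ux_0)/\omega(u),& a=1/2 .
\end{cases}
$$
Here $\phi_1$ increases smoothly from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. In both cases $\psi$ is supported in $1\le|u|\le V$, and
\begin{equation}\label{psi}
|\psi(u)|\le\frac{C\tau V^{1-2a}}{\omega(u)},\qquad |\psi^{(j)}(u)|\le C_j\tau\,\Omega(|u|),\quad j\ge1 .
\end{equation}
The majorant is $\Omega(u)=(1+u)^{-a}/\omega(u)$ for $u\le V$ and $\Omega(u)=\Omega(V)$ for $u>V$. It is increasing up to a constant factor.

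\emph{Admissibility.} The definition of $V$ gives $\tau/\omega(V)\le Cc_0\gamma_n/(S\sqrt V)$. By \eqref{psi},
$$
\|\psi\|_{L^2}\le Cc_0\gamma_nV^{1-2a}/S,\qquad \|\psi^{(j)}\|_{L^2}\le C_jc_0\gamma_nV^{-a}/S,\quad j\ge1 .
$$
We have $S^2\ge cV^{1-2a}$. Carlson's inequality $(\int|\sigma|)^2\le C\|\psi\|_{L^2}\|\psi'\|_{L^2}$ therefore gives $\int|\sigma|\le Cc_0\gamma_n$. Also $\int_{|x|>1}|x|^j|\sigma|\le C\|\psi^{(j+1)}\|_{L^2}$. For small $c_0$ both models are admissible.

\emph{Closeness of the models.} Let $u=|u_l|=\max_j|u_j|$ and $z=\sum_{j\ne l}|u_j|$. Apply the mean value theorem to $\psi(\sum_j\alpha_ju_j)-\psi(\alpha_lu_l)$ and to each $\psi(\alpha_ju_j)$, $j\ne l$. Together with \eqref{psi}, this gives
$$
|\partial^{\bm m}\Theta|\le C\tau(1+z)\,\Omega(u+z)
$$
for all the multi-indices in $\mathcal N$, including $\bm m=0$. Moreover,
$$
\Omega(u+z)\le C\,\Omega(u)\prod_{j\ne l}\omega(u_j)^{-a}.
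$$
For $a=0$ this follows from $z\le pu$. For $a>0$ it follows from $(u+z)^a\le u^a+a\sum_{j\ne l}|u_j|^a$. The derivatives of $H_0$ occurring in $\mathcal N$ are $O(\prod_j\omega(u_j))$. Since $\int(1+u^2)\omega(u)^{2-2a}du<\infty$, we obtain
$$
\mathcal N\le C\tau^2\int_0^\infty\omega^2\Omega^2\,du\le C\tau^2(S^2+V^{1-3a})\le Cc_0^2/n .
$$
So Lemma \ref{L7} applies.

\emph{Separation.} It remains to show that $\|G_0-G_1\|\ge c\tau S^2$, since $\tau S^2=c_0n^{-1/2}\rho(\gamma)$. At least one $|\alpha_j|$ equals $1$. For $a<1/2$ we have $\psi\ge0$, so $\f_0-\f_1\ge c\omega\psi$. Now \eqref{dual} with $g(u)=\phi(u/V)/V$ gives $\|G_0-G_1\|\ge c\tau V^{1-2a}\ge c\tau S^2$.

For $a=1/2$ use
$$
G_0(x_0)-G_1(x_0)=\frac1\pi\int_0^\infty\frac{\sin ux_0}u\,\f_1(u)\Big(\exp\sum_j\psi(\alpha_ju)-1\Big)du
$$
and expand the exponential. Each linear term with $|\alpha_j|=1$ contributes at least
$$
c\tau\int_2^{V/2}u^{-1}\sin^2(ux_0)\,du\ge c\tau\ln V .
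$$
Each linear term with $|\alpha_j|<1$ contributes at most $C\tau\int_1^\infty\omega(u)/\omega(\alpha_ju)\,du\le C\tau$ in modulus. The quadratic remainder is at most
$$
C\tau\int_1^V|\psi(u)|\frac{du}u\le C\tau^2\frac{\ln V}{\omega(V)}\le C\tau .
$$
Since $V$ is large and $S^2=\ln(1+V)$, the claim follows. This proves \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(ii)]
We use the two models of the preceding proof with different $\f_*$ and $\psi$. Let $\phi_0\ge0$ be a smooth even ch.f.\ supported in $[-1,1]$, with density $f_0$. For $T>2$ take
$$
\f_*(u)=\phi_0(u)+\tfrac12\phi_0(u-T)+\tfrac12\phi_0(u+T).
$$
This is the ch.f.\ of the density $f_0(x)(1+\cos Tx)$.

For $\bm k\in\{0,\pm1\}^{p+1}$ let $I_{\bm k}$ be the closed interval with centre $T\sum_j\alpha_jk_j$ and half-length $p+1$. By the assumption on $\beta$, we can fix $T$ so large that these intervals are disjoint. Choose a smooth even compactly supported $\psi_0$ equal to $|k_0|$ on each $I_{\bm k}$, and put $\psi=c_0\gamma_n\psi_0$. For small $c_0$ we have $\int|\sigma|\le\gamma_n$ and the required moment bound.

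If every $u_j$ lies in the support of $\f_*$, then $\Theta=0$ in \eqref{swap}. The joint ch.f.\ of the right sides of \eqref{block}, at a finitely supported sequence $(u_t)$, equals
$$
\prod_t\f_*(u_t)\ \prod_t\E\exp\Big\{\mathrm{i}\sum_{j=0}^pu_{t+j}X^i_{t,j}\Big\}.
$$
It is therefore the same in the two models, and so is the law of $\{y_t\}$. On the other hand, $\f_0=e^{c_0\gamma_n}\f_1$ on $[T-1,T+1]$, and $\f_1\ge c\f_*$. Hence \eqref{dual} with $g=\phi_0(\cdot-T)$ gives $\|G_0-G_1\|\ge c\gamma_n$.
\end{proof}

\end{document}
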